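# Conditional Independence under Aggregation in Boolean Gene Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bulk measurement of gene expression is a sum over many cells, and summing can destroy the conditional independence relations that hold in a single cell. This paper determines which relations are preserved, for every strictly positive distribution of Boolean genes and every conditioning set. Two summed genes are independent given the other sums, for all numbers of cells, if and only if at most one gene is needed to separate them in the interaction graph of a single cell. Otherwise, in a network of $d$ genes, they are conditionally independent for fewer than $2d(d+1)$ pool sizes. There are no exceptional parameter values, and faithfulness is not assumed. The same condition characterizes the entries of the inverse covariance matrix that vanish for every external field. Thus aggregation turns each block of the interaction graph into a complete graph.

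## 1 Introduction

Many algorithms for learning a regulatory network rely on conditional independence relations among genes (Spirtes et al 2001). The network operates inside a cell, while a bulk assay reports totals over a pool of cells. Danks and Glymour (2001) and Chu et al (2003) showed that the totals need not inherit the relations of the cell, and found some cases in which they do.

Chu (2004) asked for general conditions under which a relation is *not* preserved, and doubted that a theory covering an arbitrary number of cells was attainable. That paper studied the normal limit instead. Later work gives necessary and sufficient conditions for three variables, in the form of an integral equation (Fan et al 2024) or a vanishing conditional covariance (Luo et al 2026). These conditions are stated through the distributions of the sums, and do not say which networks satisfy them.

This paper answers the question for strictly positive Boolean networks. The only relations that survive are those explained by conditioning on at most one gene. A counterexample for a given graph shows that a relation fails for almost all parameter values. The difficulty is to prove failure for *all* values. This matters because standard regulatory rules, such as noisy AND, majority and XOR gates with a common error rate, lie in the null sets that a genericity argument discards.

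Section 2 introduces the interaction graph, and section 3 reviews the known positive results. Section 4 states the main theorem, and section 5 discusses its implications. The proofs are in the appendix.

## 2 Interaction graph and Boolean regulatory network

Let $V$ be a set of $d$ genes. The state of a cell is $x\in\{0,1\}^V$, and has probability $p(x)>0$. We also write $\sigma_k=2x_k-1$. Genes outside $V$ may have been marginalized out, so latent variables are allowed.

A *face* of the cube $\{0,1\}^V$ is obtained by fixing some coordinates, whose values form its *context*. A *facet* fixes one coordinate. A *square* leaves two coordinates free, and is *active* if its four probabilities have an odds ratio different from 1.

The *interaction graph* $G$ joins $k$ and $l$ if some square on $\{k,l\}$ is active. Equivalently, the odds of gene $k$ given all other genes depend on $x_l$. For a distribution faithful to a directed acyclic graph on $V$, this is the moral graph.

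A *block* of $G$ is a bridge or a maximal 2-connected subgraph. Two genes lie in a common block exactly when they are adjacent or lie on a common cycle. Otherwise they are separated by a set of at most one gene.

For $\theta\in\mathbb R^V$, let $H(\theta)$ be the inverse covariance matrix of the distribution proportional to $p(x)e^{\theta\cdot x}$. The external field $\theta$ shifts the baseline activity of the genes and leaves $G$ unchanged.

## 3 Conditional independence under aggregation

Let $S_k$ be the sum of gene $k$ over $n$ independent cells with distribution $p$. For distinct genes $i$ and $j$, consider the relation

$$S_i\perp S_j\mid S_{V\setminus\{i,j\}}.\tag{1}$$

Other conditioning sets are handled by passing to a marginal of $p$.

The total of one Boolean gene determines how many cells are in each of its states. This leads to the following result, which is essentially the observation of Danks and Glymour (2001).

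**Theorem 1.** *If no block of $G$ contains both $i$ and $j$, then (1) holds for every $n$.*

Under the same condition, a result of Loh and Wainwright (2013) on graphs with singleton separators gives $H_{ij}(\theta)=0$.

The totals of two genes do not determine how many cells express both. One therefore expects a cycle through $i$ and $j$ to make the sums dependent. However, a network can have exponentially many such hidden counts, and their effects might cancel.

The normal limit does not settle the matter. Take three independent fair inputs, let gene $i$ be a noisy XOR of two of them, and let gene $j$ be a noisy XOR of all three. The five genes are uncorrelated, so their normalized sums are independent in the limit. Yet Theorem 2 below shows that (1) fails for all but finitely many $n$.

## 4 Conditional independence among sums of Boolean genes

We first pass from finitely many pool sizes to an algebraic identity.

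**Lemma 1.** *If (1) holds for $2d(d+1)$ values of $n$, then $H_{ij}\equiv0$.*

Next we translate this identity into factorizations. A *piece* is a nonzero real function $q$ on $\{0,1\}^{U}$, for a nonempty set $U=U_q\subseteq V$, that is not a product of functions of two disjoint nonempty sets of variables. Proportional pieces are identified, and $q\ni k$ means $k\in U_q$. Every nonzero function $h$ on a cube is uniquely a product of pieces whose sets partition the variables. These are its *factors*, and $[h]$ denotes their formal sum.

**Definition 1.** *A system assigns to each piece $q$ an affine function $L_q(x)$, called its form, so that only finitely many forms are nonzero and:*

1. *if $L_q\ne0$, then $q$ is a factor of $pL_q$;*
2. *$\Phi_k=\sum_{q\ni k}L_q$ is the same for all genes $k$.*

*The system is reduced if $\Phi_k=0$ and no $L_q$ involves a variable of $U_q$.*

Suppose $L_q$ involves no variable of $U_q$. We say that $q$ is *on* wherever $L_q\neq0$. Condition 1 then says that, wherever $q$ is on, the conditional distribution of $x_{U_q}$ given the other genes is $q$.

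Let $v_{q,l}$ be the coefficient of $x_l$ in $L_q$, and put $g_l=\sum_qv_{q,l}[q]$. Let $p_l^0$ and $p_l^1$ be the restrictions of $p$ to $x_l=0$ and $x_l=1$.

**Lemma 2.** *If $H_{ij}\equiv0$, there is a system in which no form involves $x_i$ and exactly two forms involve $x_j$. They belong to the one-variable pieces $x_j$ and $1-x_j$, and equal $x_j$ and $1-x_j$ respectively.*

The forms are residues of a logarithmic differential. Linear forms arise in a similar way in the Horn uniformization of Kapranov (1991) and Huh (2014).

**Lemma 3.** *If $H_{ij}\equiv0$ and $G$ is 2-connected, there is a reduced system with $g_i=0$ and $g_j=[p_j^0]-[p_j^1]$.*

A reduced system can be restricted to a face. Restrict each piece, give each resulting factor the restricted form, and add the forms of equal pieces. The result is a reduced system for the restriction of $p$, and its $g_l$ is the restriction of the original $g_l$.

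**Definition 2.** *A reduced system is regular if $v_{q,l}\neq0$ only when $q$ is a factor of $p_l^0$ or $p_l^1$. A three-dimensional face is special if the restriction of the system to it is not regular.*

**Lemma 4.** *A reduced system without special faces is regular. If also $G$ is 2-connected, there is one constant $\kappa$ such that $g_l=\kappa([p_l^1]-[p_l^0])$ for all $l$.*

Special faces do occur, for parity and threshold interactions. The last lemma excludes them in the case we need.

**Lemma 5.** *If $G$ is 2-connected, a reduced system with $g_i=0$ has no special face.*

Together these lemmas give the main result.

**Theorem 2.** *For every strictly positive distribution on $\{0,1\}^V$ and all distinct $i,j\in V$, the following are equivalent.*

1. *Relation (1) holds for every $n\geq1$.*
2. *Relation (1) holds for at least $2d(d+1)$ values of $n$.*
3. *$H_{ij}(\theta)=0$ for every $\theta$.*
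4. *No block of $G$ contains both $i$ and $j$.*

Let $\widehat G$ be the graph obtained by completing every block of $G$.

**Corollary 1.** *The interaction graph of the sums is $\widehat G$, except for fewer than $d^4$ values of $n$. For almost every $\theta$, the nonzero off-diagonal entries of $H(\theta)$ are exactly the edges of $\widehat G$.*

**Corollary 2.** *Let $A,B,C$ be disjoint sets of genes, and let $G'$ be the interaction graph of their joint marginal. If no block of $G'$ meets both $A$ and $B$, then $S_A\perp S_B\mid S_C$ for all $n$. Otherwise this relation holds for fewer than $2d(d+1)$ values of $n$.*

## 5 Learning a network from aggregated data

Suppose $p$ is strictly positive and faithful to a causal graph, possibly with latent variables. Corollary 2 then gives a complete graphical rule. The relation $S_i\perp S_j\mid S_C$ holds for all $n$ exactly when $C$ can be partitioned into $C_0,C_1,C_2$ so that $|C_0|\leq1$ and $C_0$ d-separates $\{i\}\cup C_1$ from $\{j\}\cup C_2$.

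Consider the network $X\to Y\to Z$, $X\to W\to Z$ discussed by Chu (2004). The relation $Y\perp W\mid X$ is always preserved. The relation $X\perp Z\mid Y,W$ is lost for every positive faithful choice of the mechanisms, apart from fewer than 40 pool sizes.

More generally, outside the exceptional pool sizes, a procedure that tests each pair of genes given all the others recovers $\widehat G$, even with unlimited noiseless data. It finds the blocks and the genes at which they meet, but no missing edge inside a block.

This is a limitation of conditional independence among the totals. Higher moments across many pools can identify more (Liu and Chen 2026). Theorem 2 also says nothing about the strength of the spurious dependence, and it does not cover structural zeros or genes with more than two levels.

## 6 Appendix: Proofs

Relabeling the states of a gene, or adding an affine function to $f=\log p$, carries systems to systems. We do both freely.

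An *ear* of $K\subseteq V$ is a path joining two distinct genes of $K$ whose interior is nonempty and lies outside $K$. In a 2-connected graph, every proper subset with at least two genes has an ear.

Put $\zeta_k=e^{\theta_k}$, $F=\sum_xp(x)\zeta^x$, and $m_k=\zeta_k\partial_kF/F$. The $m_k$ are the means under the field $\theta$. Their Jacobian with respect to $\theta$ is the covariance matrix, so $\partial\theta_k/\partial m_l=H_{kl}$.

### 6.1 From aggregation to a reduced system

**Proof of Lemma 1.** Scale $p$ so that $F(0)=1$. The coefficient $P_n(z)$ of $\zeta^z$ in $F^n$ is a polynomial in $n$ of degree $|z|$. It is zero if $z$ has a negative entry. Relation (1) implies

$$P_n(z)P_n(z-e_i-e_j)=P_n(z-e_i)P_n(z-e_j).$$

For $z\in B=\{0,\dots,d+1\}^V$, both sides have degree less than $2d(d+1)$, so they agree identically in $n$. Thus $h(z)=P_n(z-e_i)/P_n(z)$, a rational function of $n$, does not depend on $z_j$ within $B$.

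Expand $h(z)=\sum_\alpha h_\alpha(z)_\alpha$ in falling factorials. Then $h_\alpha=0$ whenever $\alpha\in B$ and $\alpha_j>0$. As formal power series,

$$\zeta_i=F^{-n}\sum_zh(z)P_n(z)\zeta^z=\sum_\alpha h_\alpha\,F^{-n}\zeta^\alpha\partial^\alpha F^n .$$

Each $m_k$ is $\zeta_k$ times an invertible series, so we may expand in $m$. The series $n^{-|\alpha|}F^{-n}\zeta^\alpha\partial^\alpha F^n$ is divisible by $m^\alpha$, and converges coefficientwise to $m^\alpha$ as $n\to\infty$. By induction on $|\alpha|$, the quantity $n^{|\alpha|}h_\alpha$ converges to the coefficient of $m^\alpha$ in $\zeta_i$.

Hence $\zeta_iH_{ij}=\partial\zeta_i/\partial m_j$ lies in the ideal generated by $\zeta_j^{d+1}$ and the $\zeta_k^{d+2}$, $k\ne j$. Let

$$M=\sum_xp(x)\zeta^x\,(1,x)(1,x)^T.$$

Since $H_{ij}=F\cdot(M^{-1})_{ij}$, the product of $\zeta_i$ and the $(i,j)$ cofactor of $M$ lies in the same ideal. That cofactor has degree at most $d$ in each variable, so it is zero. □

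**Proof of Lemma 2.** We have $d\log\zeta_j=\sum_{k\ne i}H_{jk}\,dm_k$. Thus $\zeta_j$ is algebraic over $\mathbb R(m_k:k\ne i)$, and $E=\mathbb R(\zeta_j,m_k:k\ne i)$ has transcendence degree $d-1$.

Setting $\zeta_i=0$ sends $F$ and $m_k$ to the corresponding functions $F^0$ and $m_k^0$ of $p_i^0$. The $m_k^0$ are algebraically independent, because their Jacobian is nonsingular. The substitution therefore preserves the transcendence degree of $\mathbb R[\zeta_j,m_k:k\neq i]$, and so is injective on this ring. It identifies $E$ with a subfield of $\mathbb R(\zeta_k:k\ne i)$ of finite index $\nu$.

Sum the identity $\sum_{k\ne i}m_k^0\,d\log\zeta_k=d\log F^0$ over its $\nu$ conjugates over $E$. Writing $\beta_k,\beta_0\in E$ for the norms of $\zeta_k,F^0$, we get

$$\sum_{k\ne i}m_k\,d\log\beta_k=d\log\beta_0,\qquad\beta_j=\zeta_j^\nu.\tag{2}$$

This holds in $E$, which we again regard as a subfield of $\mathbb R(\zeta)$.

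For each prime divisor $D$ of $(\mathbb P^1)^V$, put

$$L_D(x)=\frac1\nu\Big(\sum_{k\ne i}x_k\operatorname{ord}_D\beta_k-\operatorname{ord}_D\beta_0\Big).$$

Suppose $D$ is defined by an irreducible polynomial $Q$. After (2) is multiplied by $F$, the difference of its two sides has polar part $\nu\big(\sum_xp(x)L_D(x)\zeta^x\big)\,dQ/Q$ along $D$. So $Q$ divides the polynomial in parentheses. If $L_D\ne0$, then $Q$ is the generating polynomial of a factor $q$ of $pL_D$, and we set $L_q=L_D$.

The divisor $\zeta_k=0$ corresponds to the piece $x_k$. The same argument in the coordinate $1/\zeta_k$ shows that $\zeta_k=\infty$ corresponds to the piece $1-x_k$. A rational function has equally many zeros and poles in $\zeta_k$, so $\Phi_k=0$.

No form involves $x_i$. The variable $x_j$ occurs only at $\zeta_j=0$ and $\zeta_j=\infty$, with coefficients $1$ and $-1$. Condition 1 of Definition 1 makes these forms $x_j$ and $1-x_j$. □

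**Lemma 6.** *Let $q$ be a factor of $pL$, where the affine function $L$ involves $x_u$ and no variable of $U_q$. Let $s,o_1,\dots,o_h,s'$ be a path, with $h\geq1$, whose interior avoids $u$ and its neighbors. If $s\in U_q$ and $L$ does not involve $x_{o_1}$, then $s'\in U_q$.*

**Proof.** We can always switch $q$ on by choosing $x_u$, and this choice does not affect the odds of any $o_a$. Thus $q$ is on throughout some active square on $\{s,o_1\}$, which forces $o_1\in U_q$. If $o_a\in U_q$, its odds are always those given by $q$, so all its neighbors lie in $U_q$. □

**Proof of Lemma 3.** A *move* adds a nonzero affine function $L$ to the form of every factor of $pL$. It adds $L$ to every $\Phi_k$, so it produces another system.

Call $q$ *inner* if it is a factor of some $pL$ with $L$ involving a variable of $U_q$. Any other $L'$ with $q$ a factor of $pL'$ is then a multiple of $L$. Indeed, the two are proportional for each value of the variables outside $U_q$, and the coefficient of that variable fixes the ratio. Moves by multiples of $L$ therefore do not affect the inner pieces belonging to other functions.

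Starting from Lemma 2, we make all forms of inner pieces zero.

Suppose first that $L$ vanishes somewhere on the cube. Then one factor of $pL$ has a zero, so $L$ involves only variables of that factor. This is the only inner factor, and one move removes its form. Make all these moves. They include the moves by $-x_j$ and $-(1-x_j)$, which give $g_j=[p_j^0]-[p_j^1]$. No other move will involve $x_i$ or $x_j$.

Now let $L$ be a remaining nonzero form of an inner piece. It vanishes nowhere. Let $K$ be its set of variables, so $i\notin K$, and write $L_k$ for its coefficient of $\sigma_k$. Since $G$ is connected, every factor of $pL$ meets $K$, and so has a multiple of $L$ as its form. It suffices to show that these multiples are equal, for then one move removes them all. Assume there are at least two factors.

The edges between different factors are exactly the pairs of genes of $K$ lying in different factors, and they are active in every context. For such a pair $u,s$, write $L=L_u\sigma_u+L_s\sigma_s+\lambda$. Since $pL$ has odds ratio 1, the odds ratio $\rho$ of $p$ satisfies

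$$\frac{\rho+1}{\rho-1}=\frac{\lambda^2-L_u^2-L_s^2}{2L_uL_s}.\tag{3}$$

Take an ear of $K$, with ends $s,s'$. It lies within one factor. Let $u\in K$ belong to any other factor. Then $u$ is not adjacent to the interior of the ear.

Consider a piece $q$ that contains exactly one of $u,s$ and whose form $L'$ involves $\sigma_{s'}$.

- If $q$ is inner, then (3) also holds for $L'$. Comparing coefficients of $\sigma_{s'}\sigma_k$ shows that $L'$ has variable set $K$. Hence $s$ and $s'$ lie in the same factor of $pL'$.
- If $q$ is not inner and contains $s$, then in every context it is off for some value of $\sigma_u$. So $L'-L'_u\sigma_u$ has constant square $L_u'^2$, and $L'$ is a multiple of $\sigma_u\pm\sigma_{s'}$. Lemma 6 excludes this.
- If $q$ is not inner and contains $u$, the same reasoning makes $L'$ a multiple of $\sigma_s\pm\sigma_{s'}$.

These statements also hold with $s$ and $s'$ exchanged. Thus one signed sum of forms supplies both the coefficient of $\sigma_{s'}$ in $\Phi_u-\Phi_s$ and the coefficient of $\sigma_s$ in $\Phi_u-\Phi_{s'}$. Both coefficients are zero, so this sum is annihilated by

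$$\ell(L')=L'_s/L_s+L'_{s'}/L_{s'}.$$

Let $L'$ occur in the sum. On any face on $\{u,s,s'\}$, write $L=L_u\sigma_u+\mu$ and $L'=L'_u\sigma_u+\mu'$. In both $pL$ and $pL'$, the variable $\sigma_u$ factors off on this face. Eliminating the odds of $u$ gives nonzero constants $\gamma,\gamma'$ with

$$\gamma(\mu-L_u)(\mu'+L'_u)=\gamma'(\mu+L_u)(\mu'-L'_u).$$

The coefficient of $\sigma_s\sigma_{s'}$ gives $(\gamma-\gamma')\ell(L')=0$. If $\ell(L')\ne0$, then $\gamma=\gamma'$ on every such face, and so $L'=(L'_u/L_u)L$.

Only the factors of $pL$ containing $u$ and $s$ therefore contribute. As $\ell(L)=2$, their forms are equal.

After all inner pieces are removed, the common function $\Phi_k$ does not involve $x_k$ for any $k$, so it is constant. Subtract it from the form of the piece $p$. □

### 6.2 Regular systems

All systems from now on are reduced. Put $\kappa_{kl}=-\sum_{q\ni k,l}L_q$. The *color* of an active square on $\{k,l\}$ is the value of $\kappa_{kl}$ there. It is unchanged by restriction to a face containing the square, since a piece that is on there keeps $k$ and $l$ in one factor.

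**Lemma 7.** *In a regular system:*

*(a) There are constants $\kappa_{l,C}$ such that*

$$g_l=\sum_C\kappa_{l,C}\big([p^1_{l,C}]-[p^0_{l,C}]\big).$$

*Here $C$ runs over the components of $G-l$ adjacent to $l$, and $p^\varepsilon_{l,C}$ is the part of $p_l^\varepsilon$ on $C$. Every active square joining $l$ to $C$ has color $\kappa_{l,C}$. Consequently, each block has a single color.*

*(b) If $G$ is connected, $-L_p$ is the sum of the colors of the edges of any spanning tree.*

**Proof.** (a) For $u\in C$, the factors of $p_l^0$ and $p_l^1$ containing $u$ are distinct, since a common factor would be a component of $G$. By $\Phi_u=0$, their coefficients in $g_l$ are opposite. Every edge of $G-l$ lies in a factor of one of the two facets, so these coefficients are constant on $C$. A component not adjacent to $l$ is a single piece, with coefficient zero.

Restrict to an active square on $\{l,u\}$. The two pieces on $\{u\}$ have forms $\kappa_{l,C}x_l$ and $\kappa_{l,C}(1-x_l)$. Now $\Phi_u=0$ gives the color.

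(b) For all $l$ and $C$, subtract $\kappa_{l,C}1[x_l=\varepsilon]$ from the forms of the factors of $p^\varepsilon_{l,C}$. The remaining forms are constant, and only $p$ can have a nonzero constant form. So $\Phi_k=0$ gives $-L_p=\sum_{l\ne k}\kappa_{l,C(l)}$, where $C(l)$ contains $k$. Root the tree at $k$. □

**Proof of Lemma 4.** The second assertion follows from Lemma 7(a). We prove the first by induction on $d$.

Choose a pair $(q,l)$ violating regularity, with $U=U_q$ as large as possible. Put $Y=V\setminus U$. Let $E\subseteq\{0,1\}^Y$ be the set on which the conditional distribution of $x_U$ is not $q$. Then $L_q$ vanishes on $E$, and $x_l$ takes both values on $E$. In particular, $|Y|\geq2$.

Fix $k\in Y\setminus\{l\}$ and restrict $g_l$ to $x_k=\varepsilon$. Either $q$ survives, and the induction hypothesis applies, or it cancels against a factor of a larger piece, and maximality applies. In both cases, $q$ is a factor of $p$ on the face $x_k=\varepsilon$, $x_l=\varepsilon'$, for some $\varepsilon'$. That face misses $E$.

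Thus $x_k$ determines $x_l$ on $E$. Since $x_l$ takes both values, it also determines $x_k$. After relabeling, $E=\{\mathbf0,\mathbf1\}$, and so

$$\sum_{r\in Y}v_{q,r}=0.\tag{4}$$

For $r\in Y$, both $p_r^0$ and $p_r^1$ have connected graphs, so they are pieces. Write their forms as $w_r^\varepsilon1[x_r=\varepsilon]$. They are the only pieces larger than $q$ that can occur in $g_r$.

*Case $|Y|\geq3$.* For distinct $k,r\in Y$, restrict to $x_k=1$. The further restriction to $x_r=1$ is a piece larger than $q$, while the restriction to $x_r=0$ has $q$ as a factor. Compare the coefficients of these two pieces with Lemma 7(a). The edges at $r$ in this facet have color $w_r^1$, and

$$v_{q,r}=w_r^0-w_r^1.$$

Any two genes of $Y\setminus\{k\}$ are adjacent in this facet, because they have a three-way interaction with some gene of $U$. Hence $w_r^1$ does not depend on $r$. By symmetry, neither does $w_r^0$. Then (4) gives $v_{q,l}=0$, a contradiction.

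*Case $Y=\{l,r\}$.* Here $L_q=v(x_l-x_r)$. Let $a_\varepsilon$ be the color of the edges at $l$ in the facet $x_r=\varepsilon$. Let $b_\varepsilon$ be the color of the edges at $r$ in the facet $x_l=\varepsilon$, and put $\delta_\varepsilon=a_\varepsilon-b_\varepsilon$. The coefficient of $q$ in these four facets gives

$$a_0=w_l^1+v,\qquad b_0=w_r^1-v,\qquad a_1=w_l^0-v,\qquad b_1=w_r^0+v.$$

Let the face $x_l=x_r=\varepsilon$ have $n_\varepsilon\geq1$ factors. None is a factor of $q$, so each is adjacent to $l$ in the facet $x_r=\varepsilon$, and to $r$ in the facet $x_l=\varepsilon$. Extend one spanning forest of this face to a spanning tree of each facet. Lemma 7(b) gives $w_l^\varepsilon-w_r^\varepsilon=n_\varepsilon\delta_\varepsilon$. Therefore

$$2v=\delta_0-n_1\delta_1=n_0\delta_0-\delta_1.\tag{5}$$

For each $\varepsilon$, choose a face on $\{u,l,r\}$, with $u\in U$, on which the odds of $u$ at $x_l=x_r=\varepsilon$ differ from those of $q$. This face is not special. If its graph is a triangle, Lemma 7(a) gives $\delta_\varepsilon=0$. Otherwise it is the path $l,u,r$, all four squares at $u$ are active, and $\delta_0=\delta_1$.

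In every case $\delta_0=\delta_1$. By (5), $4v^2=-(n_0-1)(n_1-1)\delta_0^2\leq0$, a contradiction. □

### 6.3 Special faces

Let $T=\{u,l,r\}$ be a triple of genes. A *row* for $u$ is a value of $(\sigma_l,\sigma_r)$. Let $R_u$ be the sum of the forms of the pieces with $U_q\cap T=\{u\}$. Since $\Phi_u=\Phi_r=0$, the functions $R_u$, $R_r$ and $\kappa_{ur}$ have the same coefficient of $\sigma_l$. Call it $c_l$, and put $c=(c_u,c_l,c_r)$.

On a face on $T$, write

$$f=J\sigma_u\sigma_l\sigma_r+J_{ul}\sigma_u\sigma_l+J_{ur}\sigma_u\sigma_r+J_{lr}\sigma_l\sigma_r+\text{affine}.$$

It is a *parity face* if $J\neq0$ and the three couplings $J_{ul},J_{ur},J_{lr}$ vanish.

**Lemma 8.**

*(a) If all six squares of a face on $T$ are active, restriction to it preserves $c$, and it is special if and only if $c\neq0$.*

*(b) Every special face is a parity face. For some constant $\bar\kappa$, the square fixing $\sigma_l$ has color $\bar\kappa+c_l\sigma_l$, for each $l\in T$.*

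*(c) Suppose $T$ has a special face. If $\eta=\pm1$ and $c_l+\eta c_r\ne0$, some piece with $U_q\cap T=\{u\}$ has a form restricting there to a nonzero multiple of $\sigma_l+\eta\sigma_r$. Moreover, in every context the three couplings of $T$ have the same absolute value.*

**Proof.** (a) If a piece contains two genes of $T$ and its form involves the third, it is on somewhere on the face. Its restriction therefore does not split, and so $c$ is preserved.

A piece meeting $T$ only in $u$ cannot be on in two adjacent rows. Its form therefore restricts to a multiple of $\sigma_l+\sigma_r$ or $\sigma_l-\sigma_r$. The restricted system has at most one piece on $\{u\}$ for each sign. It violates regularity exactly when a piece on a single gene has a nonzero form, that is, when $c\ne0$.

(b) Work in the restricted system. A piece violating regularity lies on a single gene $u$. It is on in two opposite rows, and differs from the conditional distribution in the other two. So the four squares at $u$ are active, and $|J_{ul}|=|J_{ur}|\neq|J|$. As in (a), $(c_l,c_r)\neq0$; say $c_l\neq0$.

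Some piece on $\{r\}$ then has a form involving $\sigma_l$. For each $\sigma_l$ it is off at some value of $\sigma_u$, so its form is a multiple of $\sigma_l\pm\sigma_u$. Hence $|J_{lr}|=|J_{ur}|$, and all six squares are active.

If the couplings were nonzero, $R_u$ would be a multiple of $J_{ur}\sigma_l-J_{ul}\sigma_r$, and similarly for $R_l$ and $R_r$. Any two of $c_u/J_{lr}$, $c_l/J_{ur}$, $c_r/J_{ul}$ would then be opposite, forcing $c=0$. So the face is a parity face.

Finally, $\Phi_u=0$ reads $R_u=\kappa_{ul}+\kappa_{ur}+L_p$, and $R_u$ has no constant term as a function of $\sigma$. The three such equations make the constant terms of $\kappa_{ul},\kappa_{ur},\kappa_{lr}$ equal.

(c) The piece exists by the description of the forms in (a). In every context it is on in some pair of opposite rows, so $|J_{ul}|=|J_{ur}|$. Since $c\ne0$, this applies to at least two choices of $u$. □

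In particular, each variable of a special face occurs in some form.

**Lemma 9.** *Extend a special face on $T$ by freeing another gene $k$. Up to relabeling and an affine function, $f$ on the resulting face has one of three types:*

- *Type I: $J\prod_{a\in T}\sigma_a+h\sigma_k\sigma_b$, with $b\in T$ and $h$ possibly zero.*
- *Type II: $\tau\,1\big[\sum_{a\in T\cup\{k\}}x_a\geq3\big]$, with $\tau\neq0$ and the special face at $x_k=1$.*
- *Type III: $J\sigma_k\prod_{a\in T}\sigma_a$.*

**Proof.** Restrict to the four-dimensional face. Let $T=\{1,2,3\}$, and let $u,l,r$ denote its elements in any order. During the proof, put the special face at $x_k=0$, with $f=J\sigma_1\sigma_2\sigma_3$ there. Let $e_u(\sigma_l,\sigma_r)$ be the coefficient of $\sigma_u$ in $f$ at $x_k=1$.

If $c_l+\eta c_r\neq0$, the piece of Lemma 8(c) gives one of the following.

- (A1) It lies on $\{u\}$ and its form omits $x_k$. Then $e_u=\eta J$ on both rows with $\sigma_l\sigma_r=\eta$.
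- (A2) It lies on $\{u\}$ and its form involves $x_k$. Then $e_u=\eta J$ on both rows with $\sigma_l\sigma_r=-\eta$, and on a third row.
- (A3) It lies on $\{u,k\}$. Then $(x_u,x_k)$ has the same conditional distribution on the two rows with $\sigma_l\sigma_r=\eta$.

Lemmas 7(a) and 8(b) give a further rule.

- (B) Suppose the facets $\sigma_l=a$ and $\sigma_r=b$ are not special, their graphs are triangles, and their common square is active. Then $ac_l=bc_r$.

The couplings at $x_k=1$ have a common absolute value. We distinguish whether it is zero.

*Zero couplings.* At $x_k=1$, write $f=(J+D)\sigma_1\sigma_2\sigma_3+\sum_uh_u\sigma_u$. Conditions (A1)–(A3) give

$$c_l+\eta c_r\neq0\quad\Longrightarrow\quad h_u=-\eta D\ \text{ or }\ h_l=-\eta h_r.\tag{6}$$

A square on $\{u,k\}$ with $\sigma_l\sigma_r=\eta$ is active exactly when $h_u\neq-\eta D$.

Suppose $D=0$. If exactly two of the $h_u$ are nonzero, (6) gives $c=0$. If all three are nonzero, (B) gives $c=0$. So we have type I.

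Suppose $D\neq0$. Every facet fixing a gene of $T$ then has a triangle as its graph. If one of them, fixing $r$, is a parity face, then $D=-2J$ and $h_u=h_l=0$. Now (6) and $c\ne0$ force $h_r=0$, which is type III.

If none is a parity face, (B) gives $c_l=\eta c_r$ whenever $h_u\neq-\eta D$. So the $|c_u|$ are equal and nonzero, and $h_u=\eta_uD$, where $\eta_u$ is the sign of $c_lc_r$. Applying (6) with $\eta=\eta_u$ gives $\eta_1\eta_2\eta_3=-1$. This contradicts the definition of the $\eta_u$.

*Nonzero couplings.* By Lemma 8(a,b), some square at $x_k=1$ is inactive. So the cubic coefficient has the same absolute value as the couplings. After relabeling, at $x_k=1$,

$$f=\sum_uh_u\sigma_u+\tau x_1x_2x_3,\qquad\tau\neq0.$$

Conditions (A1)–(A3) now say two things. If $c_l+c_r\neq0$, then $h_u=J$. If $c_l\ne c_r$, then $h_u=-J$ or $h_l=h_r$.

The facets $\sigma_r=-1$ have triangles as their graphs and are not parity faces. So $h_u\neq J$ implies $c_l=c_r$ by (B), and hence $c_l=c_r=0$.

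If all $c_u$ are equal, it follows that all $h_u=J$. Otherwise two pairs of the $c_u$ are unequal, and each such pair $l,r$ gives $h_u=J$ and $h_l=h_r$. Again all $h_u=J$.

The squares on $\{u,k\}$ with $\sigma_l=-\sigma_r$ are therefore active, and the facets $\sigma_r=1$ have triangles as their graphs. If none of these facets were a parity face, (B) would give $c_l=-c_r$ for all pairs, so $c=0$. Hence $\tau=-4J$.

Relabel $k$, and let $N$ be the sum of the four variables. Up to an affine function, $f=J(2N-3)-4J\,1[N\geq3]$. This is type II. □

We record the pieces that can occur in the last two types.

In type II, let $M_a$ be the sum of the three variables other than $x_a$. The odds of $a$ take one value where $M_a=2$ and another value elsewhere. A nonzero affine function is nonzero on at least half of a cube, so there is only one possible piece on $\{a\}$, with form $t_a(M_a-2)$. A piece on two genes has a form proportional to the difference of the other two variables. The four facets $x_b=1$ are parity faces, and on a triple $\{a,l,r\}$ we have $c_l+c_r=t_a$. Since one facet is special, some $t_a$ is nonzero.

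In type III, no piece on a single gene has a nonzero form, because neither parity class of a three-dimensional cube lies in a plane. It follows that $c_l$ is the same for the three triples containing $l$. It is the coefficient of $\sigma_l$ in the total form on any pair avoiding $l$.

Thus, in both types, at least three of the four triples have a special face.

**Lemma 10.** *Let $u\in U_q$, and let $L_q$ be a nonzero multiple of $\sum_{a\in W}x_a-m_0$, where $m_0$ is an integer and $0<m_0<|W|$. Call a face on $\{u,a,b\}$, with $a,b\in W$, central if $L_q$ restricts to a multiple of $x_a+x_b-1$. Suppose every central face is special, and every gene outside $K=W\cup\{u\}$ extends it by type I. Then $K$ has no ear.*

**Proof.** Every state at which $q$ is off lies on a central face. On that face, the odds of a gene $o\notin K$ depend on at most one of the three variables.

If $o\in U_q$, these odds agree on the two opposite rows where $q$ is on. They therefore depend on neither $x_a$ nor $x_b$, and always equal the odds given by $q$. So all neighbors of $o$ lie in $U_q$.

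If $o\notin U_q$, the odds ratio of $o$ and $u$ is 1 wherever $q$ is on. It is constant across the rows of a central face, so it is always 1.

An ear of $K$ must therefore join two genes $s,s'\in W$, and its interior avoids the neighbors of $u$. Take a central face on $\{u,s,s'\}$. After possibly exchanging $s$ and $s'$, Lemma 8(c) gives a piece containing $s$ whose form restricts to a nonzero multiple of $\sigma_u\pm\sigma_{s'}$.

This form involves no gene outside $K$. Otherwise, flipping that gene would turn the piece on in three rows of a parity face. Lemma 6 now puts $s'$ in the piece, a contradiction. □

**Proof of Lemma 5.** Suppose there is a special face. Since no form involves $x_i$, no special face has $i$ as a free gene.

*Case 1: some special face has a type II extension.* Choose $u$ with $t_u\neq0$ there, and a piece $q\ni u$ whose form restricts to a nonzero multiple of $M_u-2$. Let $W$ be the set of variables of $L_q$, so $|W|\geq3$.

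Call a special face on $\{u,a,b\}$, with $a,b\in W$, *good* if $L_q$ restricts to a multiple of $\sigma_a+\eta\sigma_b$ and $c_a+\eta c_b\neq0$. At least one good face exists.

Extend a good face by $k\in W$. After $k$ is flipped, $q$ is on in three rows, so the extension has type II. On it, $L_q$ is a multiple of $M_u-2$, and $t_u\neq0$. Hence its three parity facets with $u$ free are good. In particular, all coefficients of variables in $L_q$ have the same absolute value. After relabeling, $L_q$ has the shape required in Lemma 10.

Fix the genes outside $K=W\cup\{u\}$. The central faces correspond to the edges of the graph on $\{\sum_{a\in W}x_a=m_0\}$ in which neighbors differ by exchanging a 0 and a 1. We have just shown that every triangle containing a good edge has three good edges. Any two edges of this graph are linked by a chain of triangles. So if one central face in this context is good, all are.

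Next, extend a good face on $\{u,a,b\}$ by $k\notin K$, and suppose the type is II or III. The restricted form of $q$ involves only $a$ and $b$. By the list of possible pieces, the restriction of $q$ is a piece on $\{u,k\}$.

One of the triples $\{u,k,a\}$ and $\{u,k,b\}$ has a special face; say the first. Since $|W|\ge3$, we can choose the genes of $W\setminus\{a\}$ so that $q$ is on for both values of $x_a$. In that context $J_{uk}\neq0=J_{ua}$, contrary to Lemma 8(c).

So the extension has type I, and flipping $k$ gives another good face. All central faces are therefore good, and Lemma 10 applies. By 2-connectivity, $K=V$. Then $i$ is a free gene of a special face, a contradiction.

*Case 2: type II does not occur.* Types I and III preserve parity when the added gene is flipped. So a triple with one special face is special in every context.

Choose such a triple and a gene $l$ in it with $c_l\neq0$. Enlarge the triple to a maximal set $K$ in which every triple containing $l$ is special and has $c_l\neq0$.

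Suppose $k\notin K$ extends a face on $\{l,a,b\}\subseteq K$ by type III. The log odds of $k$ then have a nonzero interaction on a square on $\{l,a\}$. So for every other $a'\in K$, the face on $\{l,a,a'\}$ through this square is also extended by type III. All triples in $K\cup\{k\}$ containing $l$ are then special with $c_l\ne0$, contradicting maximality.

Thus all these extensions have type I. For fixed values of the other genes outside $K$, the log odds of $k$ are consequently affine in $x_K$.

Since $i\notin K$, the set $K$ has an ear. Take a shortest one, with ends $s,s'$. By the preceding paragraph, the odds ratios of its first and last edges do not depend on $x_K$. Neither do those of its other edges, since a gene of $K$ adjacent to both ends of such an edge would give a shorter ear.

Choose a triple $T\subseteq K$ containing $l,s,s'$, and fix the genes of $K\setminus T$. The path remains an ear of $T$. In the restricted system, $T$ is special in every context and all its extensions have type I. The form supplied by Lemma 8(c) involves no gene outside $T$, as in the proof of Lemma 10. That lemma, with $|W|=2$, says that $T$ has no ear. This is a contradiction. □

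### 6.4 The theorems and corollaries

**Proof of Theorem 1.** Partition $V$ into $A\ni i$, $B\ni j$ and a separator $C$ with $|C|\leq1$. The multilinear expansion of $\log p$ has no term meeting both $A$ and $B$, so $x_A\perp x_B\mid x_C$.

Given the values of $x_C$ in all cells, $S_A$ and $S_B$ are independent, and their distributions depend only on $S_C$. Hence $S_A\perp S_B\mid S_C$, which implies (1). □

**Proof of Theorem 2.** Statement 1 implies 2 trivially, 2 implies 3 by Lemma 1, and 4 implies 1 by Theorem 1. Assume 3, and suppose that a block contains $i$ and $j$.

Statement 3 is inherited by facets fixing a gene $k\ne i,j$. Indeed, since $x_k$ is Boolean, the submatrix of $H$ omitting $k$ is the inverse of $E\operatorname{Cov}(x_{V\setminus\{k\}}\mid x_k)$, and we can let $\theta_k\to\pm\infty$.

Fix all genes outside the block. This leaves its edges intact, because no outside gene is adjacent to two of its genes. If the block is a single edge, its two genes are correlated, so $H_{ij}\neq0$. We may therefore assume that $G$ is 2-connected.

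Take the reduced system of Lemma 3. By Lemmas 5 and 4, $g_l=\kappa([p_l^1]-[p_l^0])$ for all $l$, and these differences are nonzero because $G$ is connected. At $l=i$ we get $\kappa=0$. At $l=j$ we get $\kappa=-1$, a contradiction. □

**Proof of the corollaries.** For Corollary 1, count the exceptional pool sizes over all pairs, using $\binom d2\,2d(d+1)<d^4$. For an edge $ij$ of $\widehat G$, the function $H_{ij}$ is analytic and not identically zero, so its zero set is null.

For Corollary 2, the sums have a strictly positive distribution on $\{0,\dots,n\}^{A\cup B\cup C}$. Therefore $S_A\perp S_B\mid S_C$ holds exactly when (1) holds in this marginal for every $i\in A$ and $j\in B$. Apply Theorem 2. □

## Reference

- Chu, T. (2004), "Limitations of Statistical Learning from Gene Expression Data".
- Chu, T., Glymour, C., Scheines, R., & Spirtes, P. (2003), "A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays", *Bioinformatics* **19**: 1147–1152.
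- Danks, D., & Glymour, C. (2001), "Linearity Properties of Bayes Nets with Binary Variables", *Proceedings of the Conference on Uncertainty in Artificial Intelligence*; arXiv:1301.2263.
- Fan, S., Gong, M., & Zhang, K. (2024), "On the Recoverability of Causal Relations from Temporally Aggregated I.I.D. Data", *Proceedings of the International Conference on Machine Learning*; arXiv:2406.02191.
- Huh, J. (2014), "Varieties with maximum likelihood degree one", *Journal of Algebraic Statistics* **5**: 1–17.
- Kapranov, M. (1991), "A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map", *Mathematische Annalen* **290**: 277–285.
- Liu, W., & Chen, F. (2026), "Causal Discovery from Batched Marginal Tables: Information loss, sharp thresholds and finite-sample recovery", arXiv:2612.47709.
- Loh, P., & Wainwright, M. (2013), "Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses", *The Annals of Statistics* **41**: 3022–3049.
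- Luo, G., Sun, B., & Zhang, K. (2026), "On the Recoverability of Causal Relations from Bulk Gene Expression Data", arXiv:2606.00568.
- Spirtes, P., Glymour, C., & Scheines, R. (2001), *Causation, Prediction, and Search* (2nd ed.), Cambridge, MA: MIT Press.
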